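\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\sm}{\setminus}
\newcommand{\eset}{\emptyset}
\newcommand{\seq}{\subseteq}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\VCD}{\mathrm{VCD}}

\begin{document}

\title{Recursive Teaching of Stars and Connected Sets: \\
Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Simon~\cite{S2025} states that
$\VCD(\cC)-1 \le \RTD(\cC) \le \VCD(\cC)$ whenever $\cC$ is the class of
stars or the class of connected sets of a graph. In this generality the
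theorem is false: the connected sets of two disjoint copies of $K_{3,3}$
have VC-dimension $4$ and recursive teaching dimension $5$. We give short,
self-contained proofs that the theorem holds for the stars of every graph
and for the connected sets of every connected graph. For the connected sets
of an arbitrary graph, the lower bound remains valid and the sharp upper
bound is $\VCD(\cC)+1$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

A teacher who knows the target concept can pick labeled examples that single
it out within its class~\cite{SM1991,GK1995}. In recursive
teaching~\cite{ZLHZ2011}, the easiest concepts are taught first and then
removed from the class. The number of examples needed in the most expensive
round is the recursive teaching dimension, $\RTD$. Much of the work on this
parameter compares it with the VC-dimension, $\VCD$, and was guided by a
problem of Simon and Zilles~\cite{SZ2015}:
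\begin{description}
\item[RTD-Conjecture:] Finite concept classes satisfy
$\RTD(\cC) = O(\VCD(\cC))$.
\end{description}
Recent preprints~\cite{CLW2026,BCIM2026,HS2026} refute the conjecture and
show that the quadratic upper bound of~\cite{HWLW2017} has the right order.
Structured classes can behave much better. For instance,
$\RTD(\cC) \le \VCD(\cC)$ holds for intersection-closed
classes~\cite{K1999,DFSZ2014}.

Kranakis et al.~\cite{KKRUW1997} determined, up to an additive $1$, the
VC-dimension of the stars and of the connected sets of a graph $G$. Let $k$
be the maximum degree $\Delta(G)$ in the first case and the maximum leaf
number $\ell(G)$ in the second. The main theorem of~\cite{S2025}, in its
detailed form, asserts for both classes and every graph that
\begin{equation} \label{eq:chain}
k \le \RTD(\cC) \le \VCD(\cC) \le k+1 \enspace .
\end{equation}
We know of no other proof and of no earlier correction; the result is quoted
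without restriction in~\cite{CLW2026}. It cannot be proved at full strength,
because the middle inequality has counterexamples. We prove the following.
\begin{itemize}
\item
For stars, (\ref{eq:chain}) holds in every graph (Theorem~\ref{th:star}).
\item
For connected sets, both dimensions lie in $\{k,k+1\}$ in every graph
(Theorem~\ref{th:con-bounds}). All of~(\ref{eq:chain}) holds if $G$ is
connected, and more generally unless two components of $G$ have maximum leaf
number equal to $\VCD(\cC)$ (Theorem~\ref{th:con}).
\item
In the excluded case, $\RTD(\cC) = \VCD(\cC)+1$ does occur
(Example~\ref{ex:counter}).
\end{itemize}

The proof in~\cite{S2025} characterizes the graphs with $\VCD(\cC) = k+1$ and,
for all other graphs, designs a preference relation and a teacher for the
entire class. We need neither step. We take an arbitrary subclass and exhibit
one member that is easy to teach. For stars, this reduces the argument
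of~\cite{S2025} to the inspection of a single neighborhood. For connected
sets, the teacher of~\cite{S2025} already fails on a path
(Remark~\ref{rem:gap}), so a different idea is required. If all pairwise unions
in the subclass are connected, a minimal hitting set is both a teaching set
and shattered. Otherwise, the task reduces to teaching an interval of a path.

\medskip\noindent
Section~\ref{sec:definitions} collects the definitions and two elementary
facts about teaching. Section~\ref{sec:classes} contains the proofs and the
counterexample, and ends with an open question.

\section{Definitions and Basic Facts} \label{sec:definitions}

The word ``minimal'' always refers to inclusion.

\subsection{Graphs and Neighborhoods}

Throughout, $G=(V,E)$ is a finite simple graph with $V \neq \eset$. For
$X \seq V$, the \emph{open neighborhood} $N^o(X)$ consists of the vertices
outside $X$ that have a neighbor in $X$. The \emph{closed neighborhood} is
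$N(X) = X \cup N^o(X)$. We write $N^o(x)$ and $N(x)$ when $X = \{x\}$.
A set $X$ is a \emph{star with center $x$} if $x \in X \seq N(x)$; a star may
have several centers. A set is \emph{connected} if it induces a connected
subgraph.

\subsection{Concept Classes and Shattering}

A \emph{concept class} over $V$ is a non-empty family $\cC$ of subsets of $V$.
Subclasses are likewise non-empty. The \emph{trace} of $X$ on $D \seq V$ is
$X \cap D$. The class $\cC$ \emph{shatters} $D$ if every subset of $D$ is the
trace of a member of $\cC$, and $\VCD(\cC)$ is the maximum size of a shattered
set~\cite{VC1971}.

\subsection{Recursive Teaching}

\begin{definition}[\cite{SM1991,GK1995,ZLHZ2011}]
A set $D \seq V$ \emph{teaches} a member $X$ of a class $\cF$ if no other
member of $\cF$ has the same trace on $D$. Let $\TD_{min}(\cF)$ be the least
size of a set that teaches some member of $\cF$. Starting from $\cF = \cC$,
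remove in each round all members that can be taught in the current class $\cF$
by a set of size $\TD_{min}(\cF)$, until nothing is left. The largest value of
$\TD_{min}(\cF)$ that occurs is $\RTD(\cC)$.
\end{definition}

\begin{lemma}[\cite{DFSZ2014}] \label{lem:subclass}
$\RTD(\cC)$ is the maximum of $\TD_{min}(\cF)$ over all subclasses
$\cF \seq \cC$.
\end{lemma}

\begin{proof}
Every class that occurs in the process is a subclass. Conversely, the first
member of a subclass $\cF$ to be removed is taught in a superclass of $\cF$,
and hence in $\cF$, by a set of size at most $\RTD(\cC)$.
\end{proof}

Thus $\RTD(\cC) \le d$ means that every subclass has a member that is taught,
within that subclass, by at most $d$ vertices. All our upper bounds on the
$\RTD$ are proved in this form. The general lower bounds come from a standard
observation.

\begin{lemma} \label{lem:cube}
Let $X$ and $D$ be disjoint sets such that $X \cup S \in \cC$ for all
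$S \seq D$. Then $\VCD(\cC) \ge |D|$ and $\RTD(\cC) \ge |D|$.
\end{lemma}

\begin{proof}
The subclass $\{X \cup S : S \seq D\}$ shatters $D$, and a set that teaches one
of its members must contain all of $D$.
\end{proof}

\section{Teaching Classes Defined by Graphs} \label{sec:classes}

Let $\cC_{star}(G)$ be the class of stars of $G$ and $\cC_{con}(G)$ the class of
its connected sets. In~\cite{S2025} the empty set is declared connected, but it
is omitted in some of the examples. Everything below, including the
counterexample, is valid whether or not $\eset$ is put into $\cC_{con}(G)$.

\subsection{Stars}

The partition $M = Z \cup T$ in the next proof, and its use for shattering $M$,
are taken from~\cite[Theorem~3.3]{S2025}.

\begin{theorem} \label{th:star}
Every graph $G$ satisfies
\[
\Delta(G) \le \RTD(\cC_{star}(G)) \le \VCD(\cC_{star}(G)) \le \Delta(G)+1
\enspace .
\]
\end{theorem}

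\begin{proof}
Put $\Delta = \Delta(G)$ and $d = \VCD(\cC_{star}(G))$. Lemma~\ref{lem:cube}, with
$X = \{x\}$ and $D = N^o(x)$, shows that both dimensions are at least $\Delta$.
A shattered set lies in a star, so $d \le \Delta+1$.

For the middle inequality, let $\cF$ be a subclass and $M$ a largest member
of $\cF$. The set $M$ teaches itself, so we may assume that $|M| > d$. Then $M$
is not shattered and $|M| = d+1 = \Delta+1$. Let $Z$ be the set of centers of
$M$, and put $T = M \sm Z$. Since $|M| = \Delta+1$, we have $N(z) = M$ for all
$z \in Z$.

Consider any star that contains $T$, and let $c$ be a center of it. If
$c \notin M$, then $M$ would be shattered: a set $S \seq M$ that meets $Z$ is
itself a star, and a set $S \seq T$ is the trace of the star $S \cup \{c\}$.
Hence $c \in M$. But then $N(c)$ contains $Z$ as well as $T$, so $c \in Z$.
In particular, every star that contains $T$ lies in $M$.

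Now let $X$ be minimal among the members of $\cF$ that contain $T$, and let
$z \in Z$ be a center of $X$. A member of $\cF$ with the same trace as $X$ on
$M \sm \{z\}$ contains $T$, hence lies in $M$, and hence equals $X$ or
$X \sm \{z\}$. Minimality excludes the latter. So the $d$ vertices of
$M \sm \{z\}$ teach $X$.
\end{proof}

\subsection{Connected Sets}

We work with the parameter
\[
\ell(G) = \max\{|N^o(X)| : X \seq V \mbox{ is non-empty and connected}\}
\enspace .
\]

\begin{remark}[cf.~{\cite[Corollary~3.9]{S2025}}]
$\ell(G)$ is the largest number of leaves in a spanning tree of a component of
$G$. Here $K_1$ and $K_2$ count as having $0$ and $1$ leaves, in line with the
formula $\ell(K_n) = n-1$ used in~\cite{S2025}.
\end{remark}

\begin{proof}
Consider a component with at least three vertices. The non-leaves of a spanning
tree form a non-empty connected set whose open neighborhood is the set of
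leaves. Conversely, given $X$, attach the vertices of $N^o(X)$ as leaves to a
spanning tree of $X$. Attaching the remaining vertices of the component one at
a time never lowers the number of leaves.
\end{proof}

\noindent
Spanning trees play no further role. We will use the following evident fact
about sets $R \seq V$:
\begin{equation} \label{eq:trap}
\mbox{a connected set that meets $R$ and avoids $N^o(R)$ is contained in $R$.}
\end{equation}

\begin{lemma} \label{lem:minimal}
Let $X$ be minimal among the non-empty members of a subclass
$\cF \seq \cC_{con}(G)$, and let $x \in X$. Then $N^o(X) \cup \{x\}$ teaches $X$
in $\cF$.
\end{lemma}

\begin{proof}
By~(\ref{eq:trap}), a member with the same trace is a non-empty subset of $X$.
\end{proof}

The next bounds are due to~\cite{KKRUW1997} for the $\VCD$ and
to~\cite[Theorem~3.13]{S2025} for the $\RTD$. The teaching set of
Lemma~\ref{lem:minimal} also appears in the latter.

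\begin{theorem} \label{th:con-bounds}
For every graph $G$, both $\RTD(\cC_{con}(G))$ and $\VCD(\cC_{con}(G))$ lie in
$\{\ell(G),\ell(G)+1\}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cube} with $D = N^o(X)$ gives both lower bounds.
Lemma~\ref{lem:minimal} gives the upper bound on the $\RTD$, the subclass
$\{\eset\}$ being trivial. Finally, let $S$ be shattered and $s \in S$. Delete
$S \sm \{s\}$ from $G$, and let $X$ be the vertex set of the component that
contains $s$. For $t \in S \sm \{s\}$, a connected set with trace $\{s,t\}$
contains a path from $s$ to $t$, and this path lies in $X$ except for $t$. Thus
$S \sm \{s\} \seq N^o(X)$, and $|S| \le \ell(G)+1$.
\end{proof}

We come to the main step. Case~1 below adapts, with unions in place of
intersections, the classical argument that minimal spanning sets in
intersection-closed classes are shattered~\cite{HSW1990,K1999,DFSZ2014}. (In
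that case the non-empty members of $\cF$ form a bramble in the sense
of~\cite{ST1993}.) The two claims in Case~2 are related to observations
in~\cite{S2025}, namely the claim in the proof of Theorem~3.17 and
Lemma~3.8(3), but are proved directly.

\begin{theorem} \label{th:con}
Let $d = \VCD(\cC_{con}(G))$. Suppose that $G$ is connected or, more generally,
that at most one component $H$ of $G$ has $\ell(H) = d$. Then
$\RTD(\cC_{con}(G)) \le d$.
\end{theorem}

\begin{proof}
Recall that $\ell(G) \le d$, and let $\cF$ be a subclass of $\cC_{con}(G)$.

\medskip\noindent
\textbf{Case 1:} The union of any two non-empty members of $\cF$ is connected.

Then the union of any number of non-empty members is connected. Let $X$ be a
minimal member of $\cF$, possibly empty. Every other member meets $V \sm X$, so
there is a minimal set $D \seq V \sm X$ that meets every other member. This set
teaches $X$. By minimality of $D$, each singleton $\{v\} \seq D$ is the trace of
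a member of $\cF$. Unions of these members yield all non-empty subsets of $D$ as
traces, and $X$ yields the empty one. So $\cC_{con}(G)$ shatters $D$, and
$|D| \le d$.

\medskip\noindent
\textbf{Case 2:} There are disjoint non-empty $X,Y \in \cF$ with no edge between
them.

Passing to subsets, we may take both to be minimal among the non-empty members
of $\cF$. By Lemma~\ref{lem:minimal}, we are done unless
$|N^o(X)| = |N^o(Y)| = d$. Then, by hypothesis, $X$ and $Y$ lie in the same
component of $G$. Delete $N(Y)$ from $G$, and let $Q$ be the vertex set of the
component that contains $X$. Put $B = N^o(Q)$, the neighborhood being taken in
$G$. Then $B \seq N^o(Y)$, and $B \neq \eset$ because a path leads from $X$ to
$Y$. Fix $q_0 \in B$.

\begin{description}
\item[Claim 1:] $|B|+1 \le d$.

Indeed, for any $q \in Q$, the connected sets $Y \cup S$ and $Q \cup S$ with
$S \seq B$ shatter $B \cup \{q\}$.

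\item[Claim 2:] $Q \cup \{q_0\}$ induces a path $q_0,q_1,\ldots,q_m$.

Let $P$ be a connected proper subset of $Q \cup \{q_0\}$ that contains $q_0$.
The connected set $Y \cup P$ has at most $d$ vertices in its open neighborhood.
These include the $d-1$ vertices of $N^o(Y) \sm \{q_0\}$, none of which lies in
$Q$. So at most one vertex of $Q \sm P$ has a neighbor in $P$, and exactly one
does because $Q \cup \{q_0\}$ is connected. Starting from $P = \{q_0\}$ and
repeatedly adding this vertex, we list $Q$ as $q_1,\ldots,q_m$. Each vertex
after $q_0$ has an earlier neighbor, and the only possible later neighbor of
$q_h$ is $q_{h+1}$. This proves the claim.
\end{description}

Hence the non-empty members of $\cF$ inside $Q$, of which $X$ is one, are
intervals of this path. Among them choose $I = \{q_i,\ldots,q_j\}$ with $j$
largest and, subject to this, with $i$ largest. The set
\[
D = (B \sm \{q_0\}) \cup \{q_{i-1},q_j\}
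\]
has size $|B|+1 \le d$, and $I \cap D = \{q_j\}$. Moreover, $D \sm \{q_j\}$
contains the open neighborhood of $R = \{q_i,\ldots,q_m\}$. By~(\ref{eq:trap}),
a member of $\cF$ with trace $\{q_j\}$ on $D$ is an interval inside $R$ that
contains $q_j$. It ends at $q_j$ by the choice of $j$, and so it starts at $q_i$
by the choice of $i$. Thus $D$ teaches $I$.
\end{proof}

\noindent
Theorems~\ref{th:con-bounds} and~\ref{th:con} give
\[
\ell(G) \le \RTD(\cC_{con}(G)) \le \VCD(\cC_{con}(G)) \le \ell(G)+1
\]
under the hypothesis of Theorem~\ref{th:con}. Contrary
to~\cite[Theorem~3.17]{S2025}, the hypothesis cannot be dropped.

\begin{example} \label{ex:counter}
Let $n \ge 3$, and let $G$ consist of two disjoint copies of the complete
bipartite graph $K_{n,n}$. Then
\[
\ell(G) = \VCD(\cC_{con}(G)) = 2n-2 \quad\mbox{and}\quad
\RTD(\cC_{con}(G)) = 2n-1 \enspace .
\]
\end{example}

\begin{proof}
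A shattered set lies within one copy. Any $2n-1$ vertices of a copy include one
whole side and two vertices $a,a'$ of the other side. They are not shattered,
because a connected set that contains $a$ and $a'$ meets the first side. So
$\VCD(\cC_{con}(G)) \le 2n-2$. The open neighborhood of an edge has size $2n-2$.
Theorem~\ref{th:con-bounds} now gives $\ell(G) = \VCD(\cC_{con}(G)) = 2n-2$ and
$\RTD(\cC_{con}(G)) \le 2n-1$.

Let $\cF$ consist of all sets that lie in one of the two copies and meet both
of its sides. These sets are connected. Suppose that $D$ teaches $X$ in $\cF$,
and let $H$ be the copy that contains $X$. For a vertex $v$ of $H$, the symmetric
difference of $X$ and $\{v\}$ is again in $\cF$, which forces $v \in D$, unless
$v$ is the only vertex of $X$ on its side.
\begin{itemize}
\item
If $|X| \ge 3$, there is at most one such exceptional vertex, so
$|D| \ge 2n-1$.
\item
If $|X| = 2$, then $D$ contains the $2n-2$ vertices of $H$ outside $X$. These do
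not distinguish $X$ from the members of $\cF$ in the other copy, so again
$|D| \ge 2n-1$.
\end{itemize}
Lemma~\ref{lem:subclass} yields $\RTD(\cC_{con}(G)) \ge 2n-1$.
\end{proof}

\begin{remark} \label{rem:gap}
The proof of~\cite[Theorem~3.17]{S2025} does not cover connected graphs either.
When $\VCD(\cC_{con}(G)) = \ell(G)$, it presents each set $X$ with
$|N^o(X)| = \ell(G)$ by the negative examples $N^o(X)$ alone. It then needs a
strict partial order in which $X$ is preferred to every other consistent
concept. On the path $1,2,\ldots,6$, where both parameters equal $2$, the
concept $\{2\}$ receives the negative examples $1,3$ and the concept $\{5\}$
receives $4,6$. Each is consistent with the examples of the other, so each
would have to be preferred to the other.
\end{remark}

\paragraph{A Question for Future Research.}

Which graphs satisfy $\RTD(\cC_{con}(G)) = \VCD(\cC_{con}(G))+1$? By
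Theorem~\ref{th:con}, they have at least two components $H$ with
$\ell(H) = \VCD(\cC_{con}(G))$. This condition is not sufficient. Two disjoint
paths with at least three vertices each meet it, yet both dimensions equal $2$,
since a largest member of any subclass is taught by its endpoints.

\end{document}
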